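# A Short Proof of the Worst Case Regret of Calibrated Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated label ranking predicts a set of labels by pairwise voting, and its prediction can be suboptimal even when every vote is an exact probability. Mello, Varejão and Rodrigues (2022) determined its worst case Hamming loss regret over the distributions on $n$ labels whose marginals are at most one half. The value is $\lfloor n^2/4\rfloor/(n(n+1))$. This paper gives a short proof of their theorem. A single identity expresses the decision rule through the row sums of a skew-symmetric matrix with entries in $[-1,1]$. Adding rows gives the upper bound in one line, and evaluating one row shows that the bound is tight. Their worst case bounds for four other metrics follow from the same computation, with the bound for normalized rank loss improved from $1/6$ to a value tending to $1/4$.

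**Keywords:** Multi-label learning, Regret, Pairwise preference

## 1. Introduction

A multi-label classifier decides which of $n$ labels are relevant to an instance. Binary relevance (BR) makes a separate decision for each label. Ranking by pairwise comparison (RPC) instead holds a vote between every two labels and sorts the labels by their totals. Calibrated label ranking (CLR), due to Fürnkranz et al. (2008), lets an artificial label take part in these votes and declares relevant the labels that finish ahead of it.

Mello et al. (2022) asked how much this procedure can lose against the optimal prediction (see also Mello, 2021). Their central result, and their only exact worst case value for CLR, is their Theorem 2: if no label has probability above one half, the supremum of the Hamming loss regret is

$$b_n=\frac{\lfloor n^2/4\rfloor}{n(n+1)}=\begin{cases}\dfrac{n}{4(n+1)},& n\text{ even},\\[2mm] \dfrac{n-1}{4n},& n\text{ odd}.\end{cases}$$

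Their proof, the only one known to me, consists of two separate calculations. One estimates the total score of the false positives and extracts from it a lower bound on the sum of their marginals. The other determines, case by case, the prediction of CLR on a special distribution. The objective here is to replace both calculations by one identity, in which the marginals of all the competing labels have already been absorbed.

The probabilistic setting is that of Dembczyński et al. (2012), which Waegeman et al. (2014) also use for worst case analysis. From Mello et al. (2022) I take the special distribution and the idea of summing over the false positives. Separating the contests inside a set from those that leave it is a classical device for tournament scores (Landau, 1953). The contributions of this paper are the identity, its use for both directions of the theorem, and a reduction of the rank loss bound to the Hamming loss example. No result from these works is assumed in the proofs.

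Section 2 fixes the definitions. Section 3 states the results and compares the argument with the original one, and Section 4 concludes. Appendices A and B contain the whole proof of the main theorem.

## 2. Multi-label Learning

Fix an instance, and let $\mathbf P$ be the conditional distribution of its labelling $\mathbf Y=(Y_1,\dots,Y_n)\in\{0,1\}^n$. Write

$$p_i=\mathbf P(Y_i=1),\qquad c_i=1-2p_i,\qquad q_{ij}=\mathbf P(Y_i\ne Y_j).$$

Let $\mathcal P_n$ be the set of distributions with $p_i\le\frac12$ for every $i$. The constant labellings are $0_n$ and $1_n$, and $\mathbf y^{(i)}$ is the labelling in which only label $i$ is relevant. Unrestricted sums run over $1,\dots,n$.

### 2.1 Multi-label metrics

The Hamming loss $L_H(\mathbf y,\hat{\mathbf y})$ is the fraction of coordinates in which the prediction $\hat{\mathbf y}$ differs from the true labelling $\mathbf y$. It is the only metric needed for the main theorem.

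The subset 0/1 loss $L_s$ is $0$ if $\hat{\mathbf y}=\mathbf y$ and $1$ otherwise. With labellings read as sets, the Jaccard distance and the F-measure loss are

$$L_J=1-\frac{|\mathbf y\cap\hat{\mathbf y}|}{|\mathbf y\cup\hat{\mathbf y}|},\qquad L_F=1-\frac{2|\mathbf y\cap\hat{\mathbf y}|}{|\mathbf y|+|\hat{\mathbf y}|},$$

both equal to $0$ when the two sets are empty.

The normalized rank loss $L_{\hat r}$ applies to a predicted ranking. Among the pairs made of one relevant and one irrelevant label, it is the fraction in which the irrelevant label is placed first. It is $0$ if there are no such pairs.

### 2.2 Optimal Risk and Regret

The risk $R$ of a prediction is its expected loss under $\mathbf P$. Its regret $r$ is its risk minus the smallest possible risk. Both carry the subscript of the loss.

For Hamming loss, $R_H(\hat{\mathbf y})=\frac1n\sum_i(p_i+c_i\hat y_i)$. On $\mathcal P_n$ every $c_i$ is nonnegative, so $0_n$ is optimal and

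$$r_H(\hat{\mathbf y})=\frac1n\sum_{i:\,\hat y_i=1}c_i. \tag{1}$$

### 2.3 Ranking by pairwise comparison

As in the theorems of Mello et al. (2022), the methods use weighted voting with exact probabilities. For $i\ne j$, the vote for $i$ against $j$ is

$$f_{ij}=\mathbf P(Y_i=1\mid Y_i\ne Y_j).$$

If $q_{ij}=0$, the votes may be any numbers in $[0,1]$ with $f_{ij}+f_{ji}=1$. All results below hold for every such choice.

The RPC ranking $\mathbf h^{\rm rpc}$ sorts the labels by decreasing score $\sum_{j\ne i}f_{ij}$. CLR gives label $i$ and the artificial label the scores

$$s_i=\sum_{j\ne i}f_{ij}+p_i,\qquad s_0=\sum_j(1-p_j).$$

Its prediction $\mathbf h^{\rm clr}$ selects label $i$ exactly when $s_i>s_0$.

## 3. Theoretical insights

All lower bounds in this section come from the following distribution of Mello et al. (2022). For $1\le m<n$ and $0<\epsilon<\frac1{2(n+1)}$, put $\theta=\frac{m+1}{2(n+1)}$ and

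$$\hat{\mathbf P}_m(1_n)=\theta,\qquad \hat{\mathbf P}_m(\mathbf y^{(i)})=\epsilon\quad(1\le i\le m),\qquad \hat{\mathbf P}_m(0_n)=1-\theta-m\epsilon.$$

Its marginals are $\theta+\epsilon$ for $i\le m$ and $\theta$ for $i>m$, so it belongs to $\mathcal P_n$.

The analysis rests on the following description of CLR, which is valid for every distribution.

**Proposition 1** *Let $g_{ij}=(1-2q_{ij})(f_{ij}-f_{ji})$ for $i\neq j$, and let $g_{ii}=0$. Then $g_{ij}=-g_{ji}$, $|g_{ij}|\le1$, and*

$$2(s_i-s_0)=\sum_j g_{ij}-(n+1)c_i .$$

*In particular, CLR selects label $i$ if and only if*

$$(n+1)c_i<\sum_j g_{ij}. \tag{2}$$

**Proof** Given in Appendix A. ■

BR, which is optimal for Hamming loss, selects label $i$ when $c_i<0$. Thus CLR is BR with its thresholds moved by transfers between labels. Each transfer has size at most one, and what one label gains the other loses. A set of $a$ labels can therefore gain at most $a(n-a)$ in total, which is the source of the constant $b_n$.

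**Theorem 2** (Mello et al., 2022, Theorem 2) *For every $n\ge1$,*

$$\sup_{\mathbf P\in\mathcal P_n}r_H(\mathbf h^{\rm clr})=b_n .$$

**Proof** Given in Appendix B. ■

The two proofs share one inequality: $g_{ij}\le1$ is equivalent to $f_{ij}\le1+p_i-p_j$, which appears in display (22) of the original paper. Having an exact identity removes three parts of that argument.

- The chain of estimates on joint probabilities is not needed, since $g_{ij}$ is a product of two numbers in $[-1,1]$.
- The sums of marginals inside and outside the set of false positives need not be tracked, cancelled and solved for. The left side of (2) is already a fixed multiple of the cost of selecting label $i$.
- The separate case analysis of the prediction on $\hat{\mathbf P}_m$ (their Appendix A) reduces to one substitution in (2). The labels $i>m$ need not be examined, since all terms of (1) are nonnegative.

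The product form also explains the special distribution. A transfer is close to one when two labels almost always agree and the same label wins all their disagreements. Under $\hat{\mathbf P}_m$ this happens for every pair $i\le m<j$.

The case $m=1$ gives the bounds for the other classification metrics.

**Theorem 3** (Mello et al., 2022, Theorems 3–5) *For every $n\ge2$,*

$$\sup_{\mathbf P}r_s(\mathbf h^{\rm clr})\ge\frac n{n+1},\qquad \sup_{\mathbf P}r_J(\mathbf h^{\rm clr})\ge1-\frac1n,\qquad \sup_{\mathbf P}r_F(\mathbf h^{\rm clr})\ge1-\frac{n+3}{(n+1)^2}.$$

**Proof** Use $\hat{\mathbf P}_1$, so that $\theta=\frac1{n+1}$. Label $1$ is selected, by (3) in Appendix B. For $i>1$ we have $(n+1)c_i=n-1\ge\sum_jg_{ij}$, so label $i$ is not selected. Hence $\mathbf h^{\rm clr}=\mathbf y^{(1)}$.

Let $L$ be any of the three losses, and put $\lambda=L(1_n,\mathbf y^{(1)})$. The regret is at least

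$$R(\mathbf y^{(1)})-R(0_n)=(1-\theta-\epsilon+\theta\lambda)-(\theta+\epsilon)=\frac{n-1+\lambda}{n+1}-2\epsilon .$$

Substitute $\lambda=1$, $1-\frac1n$ and $1-\frac2{n+1}$, respectively, and let $\epsilon\to0$. ■

For normalized rank loss, Mello et al. (2022, Theorem 6) build a second distribution. They obtain the lower bound $\frac16$ when the number of labels is divisible by four. Turning the artificial label into a real one avoids that construction and gives more.

**Theorem 4** *For every $n\ge2$, the supremum over distributions on $n+1$ labels satisfies*

$$\sup_{\mathbf P}r_{\hat r}(\mathbf h^{\rm rpc})\ge b_n .$$

**Proof** Given in Appendix C. ■

Since $b_{2k}=b_{2k+1}=\frac{k}{4k+2}$, this bound is at least $\frac16$ for any number of labels from three onwards, and it tends to $\frac14$.

## 4. Conclusion

CLR differs from BR by a bounded skew-symmetric perturbation of its thresholds. Its worst case Hamming loss regret on $\mathcal P_n$ is then a count of the pairs separated by a balanced split of the labels, divided by $n(n+1)$. The same description yields the worst case bounds of Mello et al. (2022) for the other four metrics and strengthens one of them. Those four remain lower bounds, and no claim is made here that they are tight.

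## Appendix A. Proof of Proposition 1

Put $w_{ij}=f_{ij}-f_{ji}=2f_{ij}-1$ for $i\ne j$, and $w_{ii}=0$. In $g_{ij}=(1-2q_{ij})w_{ij}$ the first factor is symmetric, the second is skew-symmetric, and both lie in $[-1,1]$. This gives the first two claims.

By the definition of the votes, $q_{ij}w_{ij}=p_i-p_j$, with both sides zero when $q_{ij}=0$. Thus $c_j=c_i+2q_{ij}w_{ij}$, and

$$2s_i=n-c_i+\sum_jw_{ij},\qquad 2s_0=n+\sum_jc_j=n+nc_i+\sum_j2q_{ij}w_{ij}.$$

Subtracting gives the identity. ■

## Appendix B. Proof of Theorem 2

*Upper bound.* Let $\mathbf P\in\mathcal P_n$, and let $A$ be the set of labels selected by CLR. By (1), (2) and skew-symmetry,

$$n(n+1)\,r_H(\mathbf h^{\rm clr})=\sum_{i\in A}(n+1)c_i\le\sum_{i\in A}\sum_jg_{ij}=\sum_{i\in A}\sum_{j\notin A}g_{ij}\le|A|\,(n-|A|)\le\lfloor n^2/4\rfloor .$$

*Lower bound.* Since $b_1=0$, assume $n\ge2$. Use $\hat{\mathbf P}_m$ and fix $i\le m$. For $j\le m$, symmetry gives $g_{ij}=0$. For $j>m$ we have $f_{ij}=1$ and $q_{ij}=\epsilon$, so $g_{ij}=1-2\epsilon$. Therefore

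$$(n+1)c_i=n-m-2(n+1)\epsilon<(n-m)(1-2\epsilon)=\sum_jg_{ij}, \tag{3}$$

and CLR selects each of the labels $1,\dots,m$. All terms of (1) are nonnegative, so

$$n(n+1)\,r_H(\mathbf h^{\rm clr})\ge m\bigl(n-m-2(n+1)\epsilon\bigr).$$

Take $m=\lfloor n/2\rfloor$ and let $\epsilon\to0$. ■

## Appendix C. Proof of Theorem 4

Draw $\mathbf Y$ from $\hat{\mathbf P}_m$, and add a label $0$ that is relevant exactly when $\mathbf Y=0_n$. For every $i\ge1$,

$$f_{i0}\ge\mathbf P(Y_i=1,\,Y_0=0)=p_i,\qquad\text{and hence}\qquad f_{0i}\le1-p_i .$$

Let $s_i$ and $s_0$ denote the CLR scores under $\hat{\mathbf P}_m$. On the $n+1$ labels, the RPC score of each $i\in\{1,\dots,m\}$ is then at least $s_i$, and that of label $0$ is at most $s_0$. By (3), $s_i>s_0$ for these $i$. So the fraction $x$ of the $n$ original labels that RPC places ahead of label $0$ satisfies $m/n\le x\le1$.

The RPC ranking has loss $x$ when $\mathbf Y=0_n$ and loss $1-x$ when $\mathbf Y=1_n$. A ranking that places label $0$ first has losses $0$ and $1$ on these events. The remaining outcomes have total probability $m\epsilon$, and all losses lie in $[0,1]$. Comparing the two rankings and using $1-2\theta=\frac{n-m}{n+1}$ gives

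$$r_{\hat r}(\mathbf h^{\rm rpc})\ge(1-\theta-m\epsilon)x-\theta x-m\epsilon\ge\frac{m(n-m)}{n(n+1)}-2m\epsilon .$$

Take $m=\lfloor n/2\rfloor$ and let $\epsilon\to0$. ■
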